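# Regret of Large Discovery Models: A Short Proof by One Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Search over molecules, proteins and programs increasingly draws its candidates from a generative model. The Large Discovery Model (LDM) of Yu et al. (2026) tilts such a model by an upper confidence bound (UCB). Its main theorem bounds the average regret by a discovery gap, a Gaussian-process (GP) term and a sampling shortfall. The existing proof derives a tail bound for each draw and then takes a union bound over rounds. We give a short, self-contained proof that needs neither step. The likelihood ratio of the proposal to the tilted policy, taken along the whole run, has mean one. After one application of Markov's inequality, the argument is deterministic. We recover the theorem with all its constants, and also lower its confidence cost from at least $\eta^{-1}\log(T/\delta)$ to $(\eta T)^{-1}\log(1/\delta)$, for $T$ evaluations, tilt $\eta$ and sampling-failure probability $\delta$.

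## 1 Introduction

Bayesian optimisation chooses expensive experiments by maximising an acquisition function. For UCB, the regret analysis is brief because the chosen design scores at least as highly as the optimum (Srinivas et al., 2010). Exact maximisation is unavailable in a design space that cannot be enumerated. Yu et al. (2026) therefore sample from a language-model proposal $p_t$, reweighted by the acquisition function $a_t$:

$$\pi_t(x)=p_t(x)\,e^{\eta a_t(x)}/Z_t .$$

A sampled design may score poorly, and the analysis must account for this. Yu et al. do so by showing that, with high probability, *every* draw is nearly a maximiser. Average regret, however, depends only on the *sum* of the scores, and the sum is easier to control. Taking logarithms in the definition of $\pi_t$ gives

$$\sum_{t=1}^T a_t(x_t)=\frac1\eta\sum_{t=1}^T\log Z_t-\frac1\eta\log\prod_{t=1}^T\frac{p_t(x_t)}{\pi_t(x_t)} .$$

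The product has mean one, so it exceeds $1/\delta$ with probability at most $\delta$. No other fact about the random draws is needed.

This paper makes two contributions. First, we use this observation to prove Theorem 1 of Yu et al. in full, without invoking their lemma or any result from the bandit literature. Second, we show that the same argument gives a sharper bound. The likelihood-ratio device itself is classical, and §4 credits its sources.

§2 fixes the model. §3 states the theorem and compares the two proofs, and §4 reviews earlier work. The complete proof is in Appendix B.1.

## 2 The Large Discovery Model

An unknown reward $R:\mathcal X\to\mathbb R$ has a maximiser $x^\star$. In round $t=1,\dots,T$, the algorithm evaluates one design $x_t$ and incurs regret $\mathrm{Reg}_t=R(x^\star)-R(x_t)$. Let $\mathcal F_t$ be the $\sigma$-field of everything that precedes the draw of $x_t$. It determines the following three objects.

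**(i) The reservoir.** The generative model supplies a distribution $p_t$ with support $A_t=\{x:p_t(x)>0\}$. Yu et al. write it as $p_{\theta,\alpha}(\cdot\mid\mathcal C_t)$. Its dependence on the past is arbitrary.

**(ii) The surrogate.** A GP with kernel $k$ and noise parameter $\lambda>0$ has posterior mean $\mu_t$ and posterior variance

$$\sigma_t^2(x)=k(x,x)-\mathbf k_{t-1}(x)^\top(K_{t-1}+\lambda I)^{-1}\mathbf k_{t-1}(x),\tag{1}$$

where $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$. With $K_B$ the kernel matrix of a collection $B$ of designs, set

$$\gamma_T=\sup_{|B|\le T}\tfrac12\log\det(I+\lambda^{-1}K_B),\qquad C_\lambda=\frac{2}{\log(1+\lambda^{-1})}.$$

As usual, $k(x,x)\le1$, and $B$ may contain repeated designs. Yu et al. use both conventions implicitly, through the variance bound that they quote. Their theorem is false without either one (§3.3).

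**(iii) The tilted policy.** Let $a_t=\mu_t+\sqrt{\beta_t}\,\sigma_t$ and $\eta>0$. Given $\mathcal F_t$, the design $x_t$ has law

$$\pi_t(x)=\frac{p_t(x)\,e^{\eta a_t(x)}}{Z_t},\qquad Z_t=\sum_{u\in A_t}p_t(u)\,e^{\eta a_t(u)}<\infty .\tag{2}$$

## 3 Theoretical Analyses

### 3.1 The Average-Regret Bound

The two assumptions are those of Yu et al.

**Assumption 1 (UCB calibration).** The sequence $(\beta_t)$ is non-decreasing. On an event of probability at least $1-\delta_{\rm gp}$, we have $|R(x)-\mu_t(x)|\le\sqrt{\beta_t}\,\sigma_t(x)$ for every $t\le T$ and $x\in\mathcal X$.

**Assumption 2 (Local regularity).** For some distance $\mathrm d_{\mathcal X}$ and constants $L>0$ and $\chi\in(0,1]$, every $x\in\mathcal X$ satisfies $R(x^\star)-R(x)\le L\,\mathrm d_{\mathcal X}(x,x^\star)^\chi$.

The coverage radius, the best reachable acquisition value and the near-UCB mass are, respectively,

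$$r_t^{\rm cov}=\inf_{x\in A_t}\mathrm d_{\mathcal X}(x,x^\star),\qquad a_t^\star=\sup_{x\in A_t}a_t(x),\qquad \kappa_t(\zeta)=p_t\{x\in A_t:a_t(x)\ge a_t^\star-\zeta\}.$$

**Theorem 1 (Average regret).** *Let $\delta_{\rm gp},\delta_{\rm samp}\in(0,1)$, let Assumptions 1 and 2 hold, and let $\rho_t>0$ satisfy $\sum_{t=1}^T\rho_t\le\delta_{\rm samp}$. With probability at least $1-\delta_{\rm gp}-\delta_{\rm samp}$, all tolerances $\zeta_t\ge0$ with $\kappa_t(\zeta_t)>0$ satisfy*

$$\boxed{\frac1T\sum_{t=1}^T\mathrm{Reg}_t\le\underbrace{\frac LT\sum_{t=1}^T(r_t^{\rm cov})^\chi}_{\text{discovery gap}}+\underbrace{2\sqrt{\frac{C_\lambda\beta_T\gamma_T}{T}}}_{\text{GP-UCB term}}+\underbrace{\frac1T\sum_{t=1}^T\Big[\zeta_t+\frac1\eta\log\frac1{\rho_t\,\kappa_t(\zeta_t)}\Big]}_{\text{sampling shortfall}}}\tag{3}$$

*Moreover, on the same event the sampling shortfall can be replaced by*

$$\frac1T\sum_{t=1}^T\Big[\zeta_t+\frac1\eta\log\frac1{\kappa_t(\zeta_t)}\Big]+\frac{1}{\eta T}\log\frac1{\delta_{\rm samp}} .\tag{4}$$

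*Proof.* See Appendix B.1.

Inequality (3) is Theorem 1 of Yu et al., and (4) is our refinement.

**Corollary 1 (Simple regret).** *On the same event, both bounds apply to $R(x^\star)-\max_{t\le T}R(x_t)$, since a minimum never exceeds an average.*

### 3.2 Comparison with the Original Proof

The table sets our proof beside that of Yu et al. (their Appendices B.2 and B.3), which is the only earlier proof of (3) known to us.

| Step | Yu et al. | This paper |
|---|---|---|
| One draw | A tail lemma: define bad sets, bound their tilted mass, solve for a threshold | The identity $\sum_x p_t(x)=1$ |
| All draws | $T$ failure events with separate budgets, and a union bound | One Markov inequality |
| Regret in one round | Two parts, bounded separately | One chain of inequalities |
| Sum of variances | Quoted | Proved |

The real saving is in the first two rows. The deterministic ingredients are common to both proofs: the Hölder step, a one-line lower bound on $Z_t$, and the GP-UCB argument of Srinivas et al.

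The saving also explains the better bound. By the AM–GM inequality, any admissible $(\rho_t)$ contributes at least $\eta^{-1}\log(T/\delta_{\rm samp})$ to (3). For fixed $\eta$ this diverges with $T$, whereas the last term of (4) tends to zero.

The $\log T$ is the price of controlling every draw. For example, let $T\ge2$, and suppose that each $p_t$ is uniform on two designs whose scores differ by $\eta^{-1}\log T$. Then $\kappa_t(0)=\frac12$, yet the worse design is drawn at least once with probability $1-(1+1/T)^{-T}\ge\frac12$.

### 3.3 The Role of the Kernel Conventions

The next statement confirms that making the conventions of §2 explicit does not weaken the theorem. It plays no part in the proof of Theorem 1.

**Proposition 1 (Necessity of the conventions).** *The guarantee (3) can fail if $k(x,x)>1$ is allowed. It can also fail if $\gamma_T$ is defined using only collections of distinct designs.*

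*Proof.* See Appendix B.2.

## 4 Related Work

Two strands of work bear on our argument: regret analyses in which the acquisition function is not maximised exactly, and guarantees for draws from Gibbs distributions.

### 4.1 Bayesian Optimisation without Exact Maximisation

The optimism step and the determinant bound on the variances are due to Srinivas et al. (2010, Lemmas 5.2–5.4). We reprove them for completeness. The model, the quantities $r_t^{\rm cov}$ and $\kappa_t$, and the three-term bound are due to Yu et al. (2026).

Kim et al. (2025) study GP-UCB under accumulated errors in acquisition maximisation. Bloor et al. (2026) analyse Boltzmann sampling from UCB on convex domains. Like Yu et al., they bound the acquisition gap in each round with high probability and then sum. Pedramfar and Ravanbakhsh (2026) also study the UCB-tilted policy, but bound its expected Kullback–Leibler regret against a Gibbs target.

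### 4.2 Gibbs Distributions and Likelihood Ratios

The tail lemma of Yu et al. is a form of the utility bound for the exponential mechanism (McSherry and Talwar, 2007, Lemma 7). The lower bound on $Z_t$ that we retain belongs to that argument.

Markov's inequality for a mean-one product goes back at least to Ville (1939). For likelihood ratios it is known as Barron's no-hypercompression inequality (see Grünwald, 2007). It also underlies single-draw PAC-Bayes bounds (Catoni, 2007; Rivasplata et al., 2020).

The closest argument to ours is that of Maurer (2025). He bounds the generalisation error of one Gibbs draw by Markov's inequality followed by a lower bound on the partition function. We apply those two steps to an entire adaptive run, which removes the need for a guarantee in each round.

## 5 Conclusion, Limitations, and Outlook

The LDM regret bound follows from the GP-UCB argument, a Hölder step and one mean-one likelihood ratio. Treating the run as a whole shortens the proof and pays for sampling confidence only once.

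Like the original, our theorem concerns sequential, exact draws from $\pi_t$ with a fixed kernel, and it assumes calibration. It does not show that a given language model achieves a small $r_t^{\rm cov}$ or a large $\kappa_t$. Batched selection and kernels that change during the search are natural next cases.

## Appendix A. Notation

The proof uses three abbreviations.

| Symbol | Definition | Meaning |
|---|---|---|
| $W_t$ | $p_t(x_t)/\pi_t(x_t)=Z_t\,e^{-\eta a_t(x_t)}$ | Likelihood ratio of draw $t$ |
| $c_t$ | $\zeta_t+\eta^{-1}\log(1/\kappa_t(\zeta_t))$ | Reservoir cost |
| $s_t$ | $\sigma_t(x_t)$ | Uncertainty at the evaluated design |

## Appendix B. Detailed Proofs

### B.1 Proof of Theorem 1

We have $\mathbb E[W_t\mid\mathcal F_t]=\sum_{x\in A_t}p_t(x)=1$, so $\mathbb E[W_1\cdots W_T]=1$ by the tower rule. By Markov's inequality and Assumption 1, with probability at least $1-\delta_{\rm gp}-\delta_{\rm samp}$ calibration holds and

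$$\sum_{t=1}^T\log W_t\le\log\frac1{\delta_{\rm samp}} .\tag{5}$$

Fix such a run. Keeping only the terms of (2) with $a_t(u)\ge a_t^\star-\zeta_t$ gives $Z_t\ge\kappa_t(\zeta_t)\,e^{\eta(a_t^\star-\zeta_t)}=e^{\eta(a_t^\star-c_t)}$. Hence

$$\begin{aligned}
R(x^\star)-L(r_t^{\rm cov})^\chi&\le\sup_{x\in A_t}R(x)\le a_t^\star&&\text{(Assumption 2, calibration)}\\
&\le c_t+\eta^{-1}\log Z_t\\
&=c_t+\eta^{-1}\log W_t+a_t(x_t)&&\text{(definition of }W_t)\\
&\le c_t+\eta^{-1}\log W_t+R(x_t)+2\sqrt{\beta_T}\,s_t&&\text{(calibration, }\beta_t\le\beta_T).
\end{aligned}\tag{6}$$

By (1), the Schur complement of $I+\lambda^{-1}K_{t-1}$ in $I+\lambda^{-1}K_t$ is $1+\lambda^{-1}s_t^2$. Since $0\le s_t^2\le k(x_t,x_t)\le1$, Bernoulli's inequality gives

$$(1+\lambda^{-1})^{\sum_t s_t^2}\le\prod_{t=1}^T(1+\lambda^{-1}s_t^2)=\det(I+\lambda^{-1}K_T)\le e^{2\gamma_T}.$$

Thus $\sum_t s_t^2\le C_\lambda\gamma_T$, and Cauchy–Schwarz gives $T^{-1}\sum_t s_t\le\sqrt{C_\lambda\gamma_T/T}$.

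Averaging (6) over $t$, and inserting this estimate and (5), proves the bound with shortfall (4). That bound implies (3), because $\prod_t\rho_t\le\rho_1\le\delta_{\rm samp}$. ∎

*Remark.* For a non-discrete reservoir, replace the sums over $A_t$ by integrals and take $W_t=Z_te^{-\eta a_t(x_t)}$ as the definition. An initial dataset is also allowed. It can only lower the posterior variance, so (6) still holds with $s_t$ computed from (1).

### B.2 Proof of Proposition 1

Take $\mathcal X=\{-b,b\}$ with $b>0$, and let $R(x)=x$ and $k(x,x')=xx'$. Use a zero prior mean, noise-free observations and $\beta_t=1$. Let $p_t(b)=\varepsilon$ and $p_t(-b)=1-\varepsilon$, with $\varepsilon\in(0,1)$. Whichever designs are drawn,

$$\mu_t(x)=u_tx,\qquad\sigma_t^2(x)=(1-u_t)b^2,\qquad u_t=\frac{(t-1)b^2}{\lambda+(t-1)b^2}.$$

Assumption 1 holds surely, since $|R-\mu_t|=(1-u_t)b\le\sigma_t$. Assumption 2 holds for the usual distance with $L=\chi=1$, and $r_t^{\rm cov}=0$.

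Choose $\zeta_t=2bu_t$, so that $\kappa_t(\zeta_t)=1$. Set $\delta_{\rm gp}=\delta_{\rm samp}=\frac14$, $\rho_t=\frac1{4T}$ and $\eta=100$. Then (3) asserts that, with probability at least $\frac12$, the average regret is at most

$$Q=2\sqrt{\frac{C_\lambda\gamma_T}{T}}+\frac{2b}{T}\sum_{t=1}^Tu_t+\frac{\log(4T)}{100}.$$

The value $Q$ does not depend on $\varepsilon$. As $\varepsilon\to0$, every draw equals $-b$ with probability tending to one, and the average regret is then $2b$. It therefore suffices to arrange $Q<2b$.

*Unnormalised kernel.* Let $b=\sqrt3$ and $\lambda=T=1$. Then $C_\lambda\gamma_T=2$ and $u_1=0$, so $Q<2.9<2b$.

*No repetitions in $\gamma_T$.* Let $b=1$, $\lambda=100$ and $T=8$. Then $C_\lambda\gamma_T=\log(1.02)/\log(1.01)\le2$ and $u_t\le0.07$, so $Q<1.2<2b$. ∎
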